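# Hardness of cascade source inference in networks: a direct reduction from #SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

A snapshot of a cascade shows which nodes are active, but not where the cascade began. Zhai, Wu and Xu proved that finding the most likely source under the Independent Cascade (IC) model is #P-complete. In this paper, a simpler proof is given for the same setting: directed networks, rational edge weights written in binary, and polynomial-time Turing reductions. First, a network is constructed in which only two nodes can explain a snapshot taken after two steps. Then, comparing these two nodes is shown to count the satisfying assignments of a formula. The only result assumed is that #SAT is #P-complete. Finally, a small change to the network gives hardness for terminated cascades as well.

**Keywords:** Source inference; Independent Cascade model; #P-completeness

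## Introduction

When a rumor or a virus is noticed, it has usually been spreading for some time, and the only available record may be the set of nodes it has reached. The source inference problem asks which starting node makes this record most probable. Its complexity determines whether a fast exact method can be expected on general networks.

Shah and Zaman [1] study maximum likelihood sources under the susceptible-infected model. Under the Independent Cascade (IC) model [2], reference [3] looks for nodes whose cascades resemble the observation in expectation, and reference [4] analyzes the maximum likelihood estimator on acyclic networks. For the susceptible-infected-recovered model, reference [5] shows that approximating the probability of a snapshot is NP-hard.

The #P-completeness of source inference under the IC model is Theorem 1 of Zhai, Wu and Xu [6], and theirs is the only earlier proof we know. It starts from s-t connectedness, whose hardness is a separate theorem of Valiant [7]. An arbitrary directed graph is embedded in the network, and every one of its nodes has to be bounded as a possible source. An edge of adjustable weight then drives a binary search.

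Our simplification comes from using the observation time. Suppose a source must reach every node within two steps. It can reach a node standing for a clause only by first reaching one of the literals of that clause. The snapshot therefore says that all clauses are satisfied, and its likelihood can be read from the network without any result on network reliability.

The ingredients have precedents. We keep the adjustable edge and the binary search of [6]. The construction closest to ours is that of Canale and Romero [8, Theorem 4.4] for undirected reliability with diameter two, where one hub has random edges and a second hub has perfect edges. Layers of sets and elements appear in [2], and layers of variables and clauses are used in [9] to prove hardness of two-step Shapley values. Encoding assignments as smallest hitting sets, and separating counts by powers of a large number, are standard devices.

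In this paper, we combine these ideas into a proof that starts from #SAT and needs one lemma and one estimate. Only two nodes are possible sources, and they never tie. The proof also shows that hardness already holds at time two. Because the reduction in [6] uses terminated cascades, we afterwards treat that case too, by an argument that the main theorem does not need.

## Problem formulation

### Propagation model

A network is a directed graph $G(V,E)$ with a rational weight $w_{i,j}\in(0,1]$, written in binary, on each edge $(i,j)$. We use the live-edge description of the IC model [2, 6]. Each edge $(i,j)$ is *live* with probability $w_{i,j}$, independently of the others, and $G'$ is the subgraph of live edges. If the source is $s$, the nodes active after $\tau$ steps are those within directed distance $\tau$ of $s$ in $G'$.

### Source inference problem

Given the network, a time $\tau$ and a snapshot $A_\tau\subseteq V$, the *likelihood* of a node $s$ is

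$$L(s)=\Pr\big(A_\tau=\{i \mid d_{G'}(s,i)\le\tau\}\big). \tag{1}$$

The source inference problem is to output a node that maximizes $L$.

The output is a node rather than a count, so completeness is understood under polynomial-time Turing reductions, as in the argument of [6]. That is, the problem can be solved in polynomial time with a #P oracle, and every #P function can be computed in polynomial time with an oracle for the problem. Remark 2 explains why this reading is needed.

**Theorem 1.** *The source inference problem is #P-complete under polynomial-time Turing reductions. It is #P-hard even when $\tau=2$, $A_\tau=V$, at most two nodes have nonzero likelihood, and the maximizer is unique.*

The proof is given in the next section. It assumes only the counting form of the Cook–Levin theorem: #SAT, the problem of counting the satisfying assignments of a formula in conjunctive normal form (CNF), is #P-complete [7, 10].

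## Reduction algorithm

### Basic reduction

Let $\mathcal C$ be a family of nonempty subsets of a finite set $U$. A subset of $U$ is a *hitting set* if it meets every member of $\mathcal C$. Algorithm 1 builds a network with one node for each element of $U$, one for each member of $\mathcal C$, and two further nodes $a$ and $b$.

---

**Algorithm 1:** Conversion from a set family to an instance of source inference

**Input:** $U$, $\mathcal C$; parameters $\varepsilon,p\in(0,1)$

**Output:** $G(V,E)$, $\boldsymbol w$, $A_\tau$, $\tau$

1. $V=\{a,b\}\cup U\cup\mathcal C$;
2. add $(a,b)$ with weight $1$ and $(b,a)$ with weight $p$;
3. for each $u\in U$, add $(a,u)$ with weight $\varepsilon$ and $(b,u)$ with weight $1$;
4. for each $C\in\mathcal C$ and $u\in C$, add $(u,C)$ with weight $1$;
5. **return** this network with $A_\tau=V$ and $\tau=2$.

---

Let $S=\{u\in U\mid (a,u)\text{ is live}\}$. This set contains each element of $U$ independently with probability $\varepsilon$. Let $h$ be the probability that $S$ is a hitting set.

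**Lemma 1.** *The output of Algorithm 1 has the following properties:*

1. *$L(v)=0$ for every $v\notin\{a,b\}$;*
2. *$L(b)=p$;*
3. *$L(a)=h$.*

*Proof.* A source produces the snapshot exactly when it reaches every node within two steps.

No edge enters $\{a,b\}$ from outside, which gives property 1.

Node $b$ always reaches $U$ in one step and $\mathcal C$ in two. It reaches $a$ exactly when $(b,a)$ is live, which gives property 2.

Node $a$ always reaches $b$ in one step, and hence $U$ within two. It reaches $C\in\mathcal C$ within two steps exactly when it reaches some $u\in C$ in one step, that is, when $S$ meets $C$. This gives property 3. □

*Proof of Theorem 1.* First, we prove the upper bound. Let $D$ be the product of the denominators of the weights. We can sample $G'$ by drawing an independent uniform $r_e\in\{1,\dots,D\}$ for each edge $e$ and declaring $e$ live when $r_e\le Dw_e$. So $D^{|E|}L(s)$ is the number of vectors $(r_e)$ for which the event in (1) holds. Breadth-first search checks this event, so the number is a #P function of the instance and $s$. One oracle call per node finds a maximizer.

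Next, we prove hardness. Let $\varphi$ be a CNF formula with $n\ge1$ variables and $N$ satisfying assignments. We may assume that no clause is empty, since otherwise $N=0$. Let $U$ be the set of $2n$ literals. Let $\mathcal C$ consist of the clauses of $\varphi$ and the $n$ pairs $\{x_i,\neg x_i\}$. Because of the pairs, every hitting set has at least $n$ elements. Those with exactly $n$ elements are the satisfying assignments, each written as its set of true literals.

Put

$$M=4^{n+1},\qquad \varepsilon=\frac1{M+1},\qquad c=\frac{M^n}{(M+1)^{2n}}.$$

For each $T\subseteq U$,

$$\Pr(S=T)=\varepsilon^{|T|}(1-\varepsilon)^{2n-|T|}=c\,M^{\,n-|T|}. \tag{2}$$

Thus each of the $N$ hitting sets of size $n$ has probability $c$. There are at most $4^n$ larger ones, each with probability at most $c/M$. Therefore,

$$cN\le h\le c\left(N+\tfrac14\right). \tag{3}$$

For an integer $0\le k<2^n$, run Algorithm 1 with $p=c\,(k+\frac12)$. This is a valid weight because $c<M^{-n}<2^{-n}$, and all weights have $O(n^2)$ bits. By Lemma 1 and (3), the unique most likely source is $a$ if $N>k$, and $b$ if $N\le k$. Since $0\le N\le2^n$, binary search on $k$ finds $N$ with at most $n+1$ oracle calls. □

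**Remark 1.** If one assumes the #P-completeness of counting vertex covers (monotone 2-SAT in [7]), even estimate (3) is unnecessary. Take $U$ and $\mathcal C$ to be the vertices and edges of a graph, and let $\varepsilon=\frac12$. Then $2^{|U|}L(a)$ is exactly the number of vertex covers, and binary search with $p=(k+\frac12)2^{-|U|}$ finds it. As in [6], all weights other than $p$ are then $\frac12$ or $1$.

**Remark 2.** The index of a most likely source cannot itself be a #P function unless NP = coNP. To see this, give $a$ index 1 and $b$ index 2, and take $k=0$ above. The index returned is at least 2 exactly when $\varphi$ is unsatisfiable. If it were a count of witnesses, two distinct witnesses would certify unsatisfiability.

### Other observation times

Time two is the earliest at which the problem is hard. For $\tau=1$ and $s\in A_\tau$,

$$L(s)=\prod_{j\in A_\tau\setminus\{s\}}w_{s,j}\prod_{j\notin A_\tau}(1-w_{s,j}),$$

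where absent edges have weight 0, and $L(s)=0$ for $s\notin A_\tau$.

For a fixed $\tau>2$, attach to each node of $\mathcal C$ an outgoing path of $\tau-2$ new nodes, with edges of weight 1, and again let the snapshot be the set of all nodes. The end of such a path is reached within $\tau$ steps exactly when its clause node is reached within two. Lemma 1 is therefore unchanged, and hardness holds for every fixed $\tau\ge2$.

When $\tau=|V|$, the cascade has certainly terminated and the deadline imposes no constraint. This case can also be reduced directly from #SAT.

**Theorem 2.** *The source inference problem is #P-hard under polynomial-time Turing reductions when $A_\tau=V$ and $\tau=|V|$.*

The proof is in Appendix 1.

## Conclusion

We gave a short proof that source inference in directed IC networks is #P-complete under Turing reductions. A deadline of two steps turns the snapshot into a conjunction of clauses, so the reduction can start from #SAT and compare just two nodes. A variant covers terminated cascades. As in [6], the reductions use weights with polynomially many bits, and we make no claim about networks whose weights all come from a fixed finite set.

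## Appendix 1

### Proof of Theorem 2

We place a sink behind the clause nodes. This follows the layered network of Provan and Ball [11], and a similar weighting by the number of satisfied clauses appears in [9].

Keep $\varphi$, $U$, $\mathcal C$, $M$, $\varepsilon$, $c$, $S$ and $h$ from the proof of Theorem 1. By (3), $N=\lfloor h/c\rfloor$, so it suffices to compute $h$. Put $m=|\mathcal C|$ and $B=(M+1)^{2n}$. In the output of Algorithm 1, delete $(a,b)$, add an edge $(C,b)$ of weight $1-1/B$ for every $C\in\mathcal C$, and set $\tau=|V|$. Now $L(s)$ is the probability that $s$ reaches every node.

The only edge into $a$ is $(b,a)$, so $L(v)\le p$ for all $v\ne a$. Node $b$ always reaches $U$ and $\mathcal C$, so $L(b)=p$. Hence, provided $L(a)\ne p$, the oracle returns $a$ exactly when $L(a)>p$.

Node $a$ reaches every node exactly when it reaches $b$, which happens exactly when some path $a\to u\to C\to b$ is live. Let $z(T)$ be the number of members of $\mathcal C$ that $T$ meets. Given $S=T$, node $b$ is missed with probability $B^{-z(T)}$. Therefore,

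$$B^m\big(1-L(a)\big)=\sum_{T\subseteq U}\Pr(S=T)\,B^{\,m-z(T)}. \tag{4}$$

By (2), each $\Pr(S=T)$ is an integer multiple of $1/B$. So the terms of (4) with $z(T)<m$ are integers. The remaining terms sum to $h$, and $h<1$ because the empty set is not a hitting set. Thus $h$ is the fractional part of $B^m(1-L(a))$.

Equation (4) also shows that $L(a)$ is an integer multiple of $B^{-m-1}$ and does not depend on $p$. The values $p=(k+\frac12)B^{-m-1}$, for integers $0\le k<B^{m+1}$, lie in $(0,1)$ and never equal $L(a)$. Binary search over them finds $L(a)$ with $O(mn^2)$ oracle calls, each on an instance of polynomial size. This gives $h$, and hence $N$. □

## References

1. Shah, D, Zaman, T: Rumors in a network: who's the culprit? IEEE Trans. Inf. Theory **57**(8), 5163–5181 (2011)
2. Kempe, D, Kleinberg, J, Tardos, É: Maximizing the spread of influence through a social network. In: Proceedings of KDD '03, pp. 137–146 (2003)
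3. Lappas, T, Terzi, E, Gunopulos, D, Mannila, H: Finding effectors in social networks. In: Proceedings of KDD '10, pp. 1059–1068 (2010)
4. Berenbrink, P, Hahn-Klimroth, M, Kaaser, D, Krieg, L, Rau, M: Inference of a rumor's source in the Independent Cascade model. In: Proceedings of UAI 2023, PMLR 216 (2023). arXiv:2205.12125
5. Qiu, R, Wang, D, Ying, L, Poor, HV, Zhang, Y, Tong, H: Reconstructing graph diffusion history from a single snapshot. In: Proceedings of KDD '23 (2023). arXiv:2306.00488
6. Zhai, X, Wu, W, Xu, W: Cascade source inference in networks: a Markov chain Monte Carlo approach. Comput. Soc. Netw. **2**, 17 (2015)
7. Valiant, LG: The complexity of enumeration and reliability problems. SIAM J. Comput. **8**(3), 410–421 (1979)
8. Canale, E, Romero, P: Diameter constrained reliability: computational complexity in terms of the diameter and number of terminals. arXiv:1404.3684 (2014)
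9. Shen, F, Gilad, A, Roy, S: Efficient Shapley-based influence attribution in social networks. In: Proceedings of KDD '26 (2026). arXiv:2605.28086
10. Arora, S, Barak, B: Computational Complexity: A Modern Approach, Chapter 17. Cambridge University Press (2009)
11. Provan, JS, Ball, MO: The complexity of counting cuts and of computing the probability that a graph is connected. SIAM J. Comput. **12**(4), 777–788 (1983)
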